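# A Rewardless, Non-wasteful Multi-unit Auction with Welfare Loss within o(m) of Optimal on Every Social Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of $m$ identical items reaches buyers only through invitations that buyers forward to their own competitors. We ask how much social welfare must be lost by a deterministic mechanism that is incentive compatible, individually rational, non-wasteful and pays no rewards. For single-demand buyers with valuations in $[0,1]$, we answer this for each network separately, up to an additive $o(m)$.

Call a buyer a *bottleneck* if at most $m$ buyers can be reached when she invites nobody. For a network $G$ with $n$ buyers, let $\beta(G)$ be the smaller of $\max\{n-m,0\}$ and the number of bottlenecks. Every mechanism in the class has worst-case loss at least $\beta(G)$ on $G$. We design one polynomial-time mechanism in the class, MUDAS, that loses at most $\beta(G)+O(m^{36/37})$ on every $G$. The error term depends on neither the size nor the depth of the network. In particular, the loss per item vanishes as $m$ grows whenever the seller has more than $m$ neighbours. The error term cannot be reduced below order $m^{3/4}$, even by deterministic mechanisms that waste items and pay rewards without running a deficit.

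## 1 Introduction

In a *diffusion auction*, a seller knows only her neighbours in a social network, and every other buyer has to be invited by someone who already takes part [6]. A buyer may misreport her valuation, and she may also keep her neighbours out. Incentive compatibility (IC) requires that neither is profitable. Together with individual rationality (IR) and non-deficit (ND), this rules out optimal social welfare [9]. The problem is then to find how much welfare can be kept.

With several items, even IC has been hard to obtain. The early mechanisms GIDM [11] and DNA-MU [4] turned out to be manipulable [3, 9], and LDM [7] uses prior information about the network. Fang et al. [2] obtained IC with MUDAN, which explores the network and settles a buyer's outcome before using her invitations. MUDAN is non-wasteful (NW), so it allocates as many items as possible. It is also *rewardless*, so no buyer is ever paid. It guarantees a $1/m$ fraction of the best welfare among the buyers that it explores. Fang et al. give a network on which IC, NW and rewardlessness permit nothing better. Guo et al. [3] later repaired DNA-MU, obtaining the rewardless mechanism DNA-MU-R.

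For valuations in $[0,1]$, Kawasaki et al. [4] measure a mechanism by its worst-case additive loss against the optimum of the whole network. They obtain a loss of $m/2$ from a reserve price, giving up NW, and leave the best possible loss open. The randomised mechanism MUPDM [10] has a welfare guarantee when the seller has at least $m$ neighbours, but this guarantee also allows a loss linear in $m$.

One bad network says little about the others. These results leave open *on which networks a rewardless, non-wasteful auction has to lose welfare, and how much*.

**Contribution.** We settle this question up to $o(m)$ for deterministic mechanisms, single-demand buyers and valuations in $[0,1]$.

**First,** we introduce a test that recognises the end of a long chain of invitations. It flags few buyers in any network, yet it flags almost every member of such a chain if she cuts it. **Then,** we introduce a rationing rule that sells exactly $\min\{m,n\}$ items despite this test, while keeping IC. The two combine into the mechanism MUDAS (Section 3). **Last,** we examine what changes when waste or rewards are allowed (Section 4). In this setting our results are the following.

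- MUDAS is IC, IR, NW and rewardless, and loses at most $\beta(G)+O(m^{36/37})$ on every network $G$. Every mechanism with these properties has worst-case loss at least $\beta(G)$ on $G$.
- If items may stay unsold, a rewardless IC and IR mechanism loses $O(m^{36/37})$ on all networks.
- Every IC, IR and ND mechanism loses $\Omega(m^{3/4})$ on some tree with $\beta(G)=0$.

Several ingredients come from earlier work. Graph exploration and the argument that forces bottlenecks to win are from [2]. Comparing a buyer only with those she cannot exclude, and serving buyers in order of distance, are from [3, 4]. Threshold payments for monotone network allocations are from [3, 5]. Giving up a few trades to restore incentives goes back to McAfee [8].

## 2 Model and problem formulation

The model has three components.

- A seller $s$ has $m$ identical items.
- There are $n$ buyers with distinct integer names. Buyer $i$ demands one item and has valuation $v_i\in[0,1]$.
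- A directed graph $G$ connects the seller and the buyers. Agent $i$ has a set $r_i$ of neighbouring buyers, and all buyers are reachable from $s$.

Buyer $i$ reports a valuation in $[0,1]$ and a subset of $r_i$. She is *mute* if she bids but reports no neighbours. A *mechanism* sees $m$, $r_s$ and the reports of the buyers reachable along reported edges. It deterministically chooses at most $m$ of them as winners and sets their payments, as well as those of the reachable losers. Unreachable buyers get and pay nothing.

A buyer's utility is her valuation if she wins, minus her payment. The social welfare $\mathsf{SW}$ is the total valuation of the winners. The optimum $\mathsf{SW}_{\mathrm{opt}}$ is the sum of the $\min\{m,n\}$ highest valuations.

**Definition 1.** A mechanism is

1. *IC* if reporting $(v_i,r_i)$ maximises buyer $i$'s utility, whatever the others report;
2. *IR* if this report always gives her non-negative utility;
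3. *NW* if it always allocates $\min\{m,n'\}$ items, where $n'$ buyers are reachable;
4. *ND* if the payments always have a non-negative sum;
5. *rewardless* if no payment is ever negative.

We call a mechanism *admissible* if it is IC, IR, NW and rewardless. Admissible mechanisms are ND.

**Definition 2.** The *loss* of a mechanism on $G$ is the supremum of $\mathsf{SW}_{\mathrm{opt}}-\mathsf{SW}$ over all valuations in $[0,1]^n$, under truthful reports. Let $n_i$ be the number of buyers, including $i$, that are reachable when $i$ alone is mute. The set of *bottlenecks* is $U(G)=\{i: n_i\le m\}$, and
$$\beta(G)=\min\bigl\{\,|U(G)|,\ \max\{n-m,0\}\,\bigr\}.$$

If the seller has more than $m$ neighbours, then $\beta(G)=0$.

Consider any directed graph whose nodes are all reachable from a root. A node $x$ is *critical* for $z$ if every path from the root to $z$ contains $x$. Let $D(x)$ be the set of nodes for which $x$ is critical, including $x$. These sets are nested or disjoint. They are the subtrees of the dominator tree, known in this area as the diffusion critical tree [11].

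**Lemma 3.** *Let $x_0,\dots,x_t=j$ be the nodes critical for $j$, starting from the root. Suppose $j$ deletes some outgoing edges, and the nodes that become unreachable are discarded.*

*(a) Only members of $D(j)$ are discarded. The list $x_0,\dots,x_t$ and the sets $D(x_p)\setminus D(x_{p+1})$, $p<t$, are unchanged.*

*(b) If $z\in D(j)\setminus\{j\}$ is not discarded, then no member of the original set $D(z)$ is.*

*Proof.* A simple path to $j$ uses no outgoing edge of $j$, so the list is unchanged. A path from the root that avoids $x_p$ also avoids $j$, so the set of nodes reachable without $x_p$ is unchanged. This gives (a). For (b), a simple path to a member of $D(z)$ visits $j$ before $z$, so its part after $z$ survives. ∎

## 3 A Multi-Unit Diffusion Auction with Suspension

### 3.1 Diffusion auction by staged exploration

**Earlier mechanisms.** Let the seller have $m+1$ neighbours. Of these, $m$ have valuation $0$ and no neighbours. The remaining one starts a path of $m$ buyers with a small valuation $\varepsilon>0$. The last buyer on the path has $m$ neighbours with valuation $1$. Here $\beta(G)=0$. Yet both DNA-MU-R and MUDAN, with priority by number of neighbours, give every item to the path.

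Without rewards, a buyer who would gain positive utility by being mute must also win when she is truthful. So a good mechanism must refuse most buyers on this path *when they are mute*, although they then bid as much as anyone in sight. It must also refuse few buyers in any one profile.

Such refusals conflict with NW. A buyer's invitations can lift the refusal of someone else, who may then take the last item from her. We therefore confine these effects to small blocks of buyers, and ration each block in a way that is insensitive to them.

**Parameters.** Let $L=\lfloor m^{1/37}\rfloor$ and
$$Q=m+\lceil m/L^2\rceil,\quad \Delta=\lceil m/L\rceil,\quad \kappa=L^{15},\quad \eta=L^{19},\quad y=L^{22},\quad Y=L^{25},\quad Z=L^{28}.$$
Assume $L\ge4$; smaller $m$ is treated in Theorem 11. Then $Q\le 2m$ and $Z\le m$. From now on $(v_i,r_i)$ denotes the report of buyer $i$. Her *tier* is $\min\{\lfloor Lv_i\rfloor,L-1\}$. All constants in $O(\cdot)$ are absolute.

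**Stages.** The network is explored in stages until every reachable buyer is explored. Let $X$ be the set of buyers explored before the current stage.

- **Floor.** The floor $\lambda$ is the least integer $\lambda\ge0$ such that fewer than $Q$ candidates of earlier stages have tier at least $\lambda$.
- **Active buyers.** A buyer outside $X$ is *active* if her tier is at least $\lambda$.
- **Depth.** For $x\notin X$, the depth $d(x)$ is the least number of active buyers other than $x$ on a path from $s$ to $x$. It is infinite if there is no path.
- **Candidates.** The stage explores $A=\{x\notin X: d(x)<Y\}$. The active members of $A$ are its *candidates*.
- **Order.** Candidates are ordered by stage, then by depth, then by name.
- **Width.** A stage is *wide* if it has more than $Z$ candidates, and *narrow* otherwise.

**Lemma 4.**

*(a) Every member of $X$ is reachable through members of $X$.*

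*(b) The report of a buyer outside $X\cup A$ affects neither the earlier stages, nor $A$, nor the depths in $A$.*

*(c) If a candidate changes her report but keeps her tier at least $\lambda$, she remains a candidate of the same stage, preceded by the same list of candidates.*

*(d) At most $3Lm/Y$ stages have candidates, and at most $3Lm/Z$ stages are wide. The narrow stages have at most $3Lm$ candidates in total.*

*Proof.* (a) A path that attains the depth of a member of $A$ has all its buyers in $X\cup A$. Use induction on the stages.

(b) Whatever such a buyer reports, every path meets at least $Y$ active buyers before reaching her. The same holds in each earlier stage.

(c) The earlier stages are unchanged by (b). The depth $d(i)$ does not depend on $i$'s report. A path through $i$ to another buyer counts at least $d(i)+1$ active buyers, so the buyers of depth at most $d(i)$ and their depths are unchanged.

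(d) If a stage leaves a reachable buyer unexplored, the first $Y$ active buyers on a path to her are candidates. So every stage but the last has at least $Y$ candidates. The floor never decreases, and candidates exist only when $\lambda\le L-1$. The stages with a given floor, apart from the last of them, together have fewer than $Q$ candidates. The three quantities are thus at most $L(Q/Y+1)$, $L(Q/Z+1)$ and $L(Q+Z)$. ∎

**The score.** For non-negative numbers $b_0,\dots,b_t$, define
$$\Phi(b_0,\dots,b_t)=\prod_{p=0}^{t}\left(1+\frac{b_p^2}{(1+b_{p+1}+\dots+b_t)^2}\right).$$
Take a rooted graph in which some nodes are active, and an active node $j$ with critical nodes $x_0,\dots,x_t=j$. For $p<t$, let $b_p$ be the number of active nodes in $D(x_p)\setminus D(x_{p+1})$. Let $c$ be the number of active nodes in $D(j)\setminus\{j\}$. We call $(b_0,\dots,b_{t-1},c)$ the *signature* of $j$.

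A low score means that $j$ resembles the end of a chain. With all nodes active, the end of a path has score below $4$, whereas each of the $k$ leaves of a star has score $1+k^2$. The next lemma is proved in Appendix A.

**Lemma 5.**

*(a) In any rooted graph, the sum of $1/\Phi$ over the signatures of the active nodes is at most $1$.*

*(b) Let $b_0,\dots,b_h\ge0$ and $J\subseteq\{0,\dots,h\}$, and let $0\le c_p\le b_p-1$ for $p\in J$. Then*
$$\sum_{p\in J}\Phi(b_0,\dots,b_{p-1},c_p)^{1/5}\le 20\,(b_0+\dots+b_h).$$

**Nominations.** Let $a$ be a candidate of the current stage. Let $A_a\subseteq A$ be the set that the stage would explore if $a$ were mute.

The *territory* $T(a)$ is the subgraph induced by the buyers reachable from $a$ along paths that avoid $X\cup A_a$ after their first node. It is rooted at $a$. It is *small* if it has fewer than $Y-d(a)$ active buyers. All members of a small territory have depth below $Y$, so they lie in $A$.

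Let $j\ne a$ be an active buyer in $T(a)$, with signature $(b_0,\dots,b_{t-1},c)$ in $T(a)$. We say that $a$ *nominates* $j$ if $T(a)$ is small and
$$\Phi(b_0,\dots,b_{t-1},c')\le\kappa\qquad\text{for all integers }0\le c'\le c.$$
Nominations are computed by the mechanism from the reports.

**Lemma 6.**

*(a) A candidate nominates at most $\kappa$ buyers, all of them candidates of her stage.*

*(b) The nominations in a stage do not depend on the report of a buyer outside $X\cup A$.*

*(c) A candidate who drops some neighbours, or changes her bid while staying active, keeps every nomination she had.*

*Proof.* Part (a) follows from Lemma 5(a), taking $c'=c$.

For (b), compare two reports of such a buyer $i$. They give the same $A_a$ and $d(a)$, by Lemma 4(b) applied with $a$ mute. If $T(a)$ is small under one report, it does not contain $i$, so it is the same under the other.

For (c), let $a$ nominate $j$. Then $j\notin X\cup A_a$, so again $A_a$ and $d(a)$ do not depend on $j$'s report. The new territory arises from the old one by deleting outgoing edges of $j$. It is still small. By Lemma 3(a), the numbers $b_p$ are unchanged and $c$ does not increase. ∎

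### 3.2 The MUDAS mechanism

We now define MUDAS (*Multi-Unit Diffusion Auction with Suspension*).

Let $i$ be a candidate and $r\subseteq r_i$. Her *rivals* under $r$ are the earlier candidates of her own tier, together with all buyers of higher tier who are reachable when she reports $r$. Let $\rho_i(r)$ be their number. It is non-decreasing in $r$. Her *safe neighbours* are
$$r_i^*=\{x\in r_i:\rho_i(\{x\})<Q\}.$$
Candidate $i$ is *suspended* if her stage is narrow and she would have at least $\eta$ nominations if she reported $r_i^*$. Narrowness refers to the actual reports. She is *eligible* if at least one of the following holds.

- **(E1)** She is among the first $y$ candidates of her stage.
- **(E2)** $n_i<Q$.
- **(E3)** $\rho_i(\varnothing)<Q$ and she is not suspended.

The first $Z$ candidates of a stage, or all of them if there are fewer, form a *block*. Each further candidate forms a block on her own.

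**Algorithm 1 (MUDAS).**

1. Compute the stages, the blocks and the eligible candidates. Set $R\leftarrow m$.
2. Process the blocks in order. In each block, give an item to every eligible candidate among its first $R$ *positions*. Then reduce $R$ by the number of items given.
3. Charge each winner $\ell/L$, where $\ell$ is the lowest tier at which she would win with the same reported neighbours. All other buyers pay $0$.

In step 2, an ineligible candidate still occupies her position. The item she leaves passes to the next block, and is not offered to anyone else in her own block.

**Lemma 7.** *MUDAS is IC, IR and rewardless.*

*Proof.* Suppose $i$ wins, and then weakly raises her bid and weakly enlarges her neighbour set. We show that she still wins. By Lemma 4(c), the earlier blocks and her position in her own block are unchanged.

*1. Buyer $i$ stays eligible.* Conditions (E1) and (E2) are unaffected. Earlier candidates are reachable without her edges. So for fixed $r$, every rival at her new tier was a rival at her old tier. Hence $\rho_i(\varnothing)$ does not increase and $r_i^*$ can only grow. A wide stage stays wide. By Lemma 6(c), she does not become suspended.

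*2. No candidate $j$ of an earlier block becomes eligible.* Condition (E1) is unaffected. The numbers $n_j$ and $\rho_j(r)$ can only increase, so $r_j^*$ can only shrink. It remains to check that a suspended $j$ stays suspended.

If $j$ is in the same stage as $i$, that stage is wide and $j$ is not suspended. Otherwise $j$'s stage is earlier and is unchanged. Buyer $i$ lies outside its set $X\cup A$, also when $j$ reports fewer neighbours. By Lemma 6(b), the nominations of $j$ under any fixed $r\subseteq r_j$ are unchanged. By Lemma 6(c), shrinking $r_j^*$ removes none of them.

*3. At least as many items reach $i$'s block.* A block whose eligible positions form the set $E$ replaces $R$ by $R-|E\cap\{1,\dots,R\}|$. This is non-decreasing in $R$ and non-increasing in $E$. Use step 2 and induction on the blocks.

So $i$ still wins. It follows that, with neighbour set $r$, she wins exactly when her bid reaches a price $\tau(r)\in\{0,1/L,\dots,(L-1)/L,\infty\}$. This price is non-increasing in $r$ and is what she pays. The truthful report gives her $\max\{0,v_i-\tau(r_i)\}$, and no report gives more. ∎

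For the analysis, *rank* all reachable buyers by decreasing tier. Within a tier, put the candidates first, in their order. A candidate $i$ then has exactly $\rho_i(r_i)$ buyers ranked before her. A non-candidate has tier below the floor of her stage, so at least $Q$ candidates are ranked before her.

**Lemma 8.** *MUDAS is NW.*

*Proof.* If fewer than $Q$ buyers are reachable, all are candidates and satisfy (E2). The items then go to the first buyers in order, as required.

Otherwise, consider the first $Q$ buyers of the ranking. Each is a candidate with $\rho_i(r_i)<Q$, so $r_i^*=r_i$. She satisfies (E3) unless she is in a narrow stage and has at least $\eta$ nominations under the actual reports. By Lemmas 4(d) and 6(a), at most $3Lm\kappa/\eta=3m/L^3$ buyers are of this kind. So at least $Q-3m/L^3$ candidates are eligible.

Suppose some item is left at the end. An eligible candidate can lose only in a block with more than $R$ members, where $R$ is the stock on entering the block. As $R\ge1$, such a block opens a stage, and $R<Z$. Also $R>y$, since otherwise (E1) would exhaust the stock. So the block sells at least $y$ items.

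Fewer than $Z$ items remain at the first such block, so there are fewer than $Z/y$ of them. Hence fewer than $Z^2/y=L^{34}\le m/L^3$ eligible candidates lose. The number of winners then exceeds $Q-4m/L^3\ge m$, a contradiction. ∎

**Social welfare.** The main step is to show that almost every member of a chain is nominated many times if she cuts it.

**Lemma 9.** *Consider a stage with $N$ candidates. Let $j_1,\dots,j_k$ be candidates of this stage, each critical for the next. For each $t$, let $G_t$ arise from $G$ when $j_t$ drops some neighbours. Suppose $j_{t+1}$ is unreachable in $G_t$ for every $t<k$. Then, for all but $O(y+N/L^3)$ indices $t$, buyer $j_t$ has at least $\eta$ nominations in $G_t$.*

*Proof.* Write $A_u$ for $A_{j_u}$. When $j_u$ is mute, all later members of the chain are unreachable. Hence $A_1\subseteq\dots\subseteq A_k\subseteq A$, and neither $A_u$ nor $d(j_u)$ depends on the reports of later members. Depths increase strictly along the chain.

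Put $e=2\eta+1$. For $u\le k-e$, let $T_u$ be the territory of $j_u$ when $j_{u+e}$ is mute, and let $\mu_u$ be its number of active buyers. Call $u$ *inner* if $u\le k-e$ and $d(j_u)\le Y-y$. Call it *good* if it is inner and $\mu_u<y$.

*1. Few indices are not good.* Let $u$ be inner, and search $T_u$ from $j_u$. The first $\min\{\mu_u,y\}$ active buyers found have depth below $Y$ when $j_{u+e}$ is mute. So all of them except $j_u$ lie in $A_{u+e}\setminus A_u$. A candidate lies in this set for at most $e$ values of $u$. Therefore
$$\sum_{u\text{ inner}}\min\{\mu_u,y\}\le(e+1)N.\tag{1}$$
The number of indices that are not good is thus at most
$$e+y+(e+1)N/y=O(y+N/L^3).\tag{2}$$

*2. A good index misses few of its successors.* Let $u$ be good. Then $T_u$ is small.

A simple path from $s$ to $j_{u+e}$ stays in $D(j_u)$ after passing $j_u$. This set avoids $X$ by Lemma 4(a), and it meets $A_u$ only in $j_u$. So $j_u,\dots,j_{u+e}$ lie in $T_u$. Each is critical for the next in $T_u$, since a path in $T_u$ that bypassed one of them would extend to a bypass from $s$.

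Let $x_0=j_u,\dots,x_h=j_{u+e}$ be the critical nodes of $j_{u+e}$ in $T_u$. Let $b_0,\dots,b_{h-1}$ be the first $h$ entries of her signature there. They sum to at most $\mu_u$.

Take $t$ with $u<t<u+e$, and write $j_t=x_p$. Buyer $j_{u+e}$ is unreachable in $G_t$. So the territory of $j_u$ in $G_t$ arises from $T_u$ by deleting outgoing edges of $j_t$, and it is small. By Lemma 3(b) it does not contain $x_{p+1}$, and hence no node for which $x_{p+1}$ was critical. By Lemma 3(a), the signature of $j_t$ in it is $(b_0,\dots,b_{p-1},c)$ with $c\le b_p-1$.

If $j_u$ does not nominate $j_t$ in $G_t$, then $\Phi(b_0,\dots,b_{p-1},c_p)>\kappa$ for some $0\le c_p\le b_p-1$. By Lemma 5(b), this happens for at most $20\mu_u/\kappa^{1/5}=20\mu_u/L^3$ values of $t$.

*3. Counting.* Say that a pair $(u,t)$ with $0<t-u\le2\eta$ *fails* if $j_u$ does not nominate $j_t$ in $G_t$. By (1), (2) and step 2, the number of failing pairs is at most
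$$2\eta\cdot O(y+N/L^3)+20(e+1)N/L^3=\eta\cdot O(y+N/L^3).$$
If $t>2\eta$ and $j_t$ has fewer than $\eta$ nominations in $G_t$, then $t$ is the second entry of more than $\eta$ failing pairs. Since $2\eta\le y$, the lemma follows. ∎

**Lemma 10.** *The loss of MUDAS on $G$ is at most $|U(G)|+O(m/L)$.*

*Proof.* By NW, the loss is at most $\max\{n-m,0\}$. So we may assume $n>Q+\Delta$.

Call a winner *low* if she is not among the first $Q+\Delta$ buyers of the ranking. The first $m$ buyers of the ranking have total valuation at least $\mathsf{SW}_{\mathrm{opt}}-m/L$. The number of them who lose equals the number of winners outside them. Hence
$$\mathsf{SW}_{\mathrm{opt}}-\mathsf{SW}\le m/L+(Q+\Delta-m)+\#\{\text{low winners}\}.$$
The first two terms are $O(m/L)$. We count the low winners by their reason for eligibility. Note that $1+Q/\Delta\le3L$.

*Condition (E1).* By Lemma 4(d), at most $3Lmy/Y=3m/L^2$ candidates satisfy it.

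*Condition (E2).* Let $S$ be the set of buyers with $m<n_i<Q$. Each $i\in S$ has more than $\Delta$ buyers inside $D(i)$ and fewer than $Q$ outside. Call $i\in S$ *terminal* if $D(i)$ contains no other member of $S$. Terminal members have disjoint sets $D(i)$, so there are at most $1+Q/\Delta\le 3L$ of them.

Every member of $S$ is critical for a terminal one, so $S$ is covered by at most $3L$ chains of the critical tree. Along a chain $n_i$ increases strictly, so each chain has fewer than $Q-m$ members of $S$. Thus at most $|U(G)|+O(m/L)$ buyers satisfy (E2).

*Condition (E3).* Now let $S$ be the set of low winners who satisfy (E3). For $i\in S$, let $H_i$ be the set of buyers of higher tier than $i$. From $\rho_i(\varnothing)<Q$ and $\rho_i(r_i)\ge Q+\Delta$ we get
$$|H_i\setminus D(i)|<Q,\qquad |H_i\cap D(i)|>\Delta.\tag{3}$$
Define terminal members as before, and take a terminal $i$ of lowest tier. For every other terminal $j$, the set $D(j)$ lies outside $D(i)$ and contains more than $\Delta$ members of $H_j\subseteq H_i$. These sets are disjoint. So there are at most $3L$ terminal members, and $S$ is covered by at most $3L$ chains. It suffices to show that each chain has $O(m/L^2)$ members.

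Let $j_1,\dots,j_k\in S$ be such a chain. Discard $j_k$. Also discard each $j_t$ for which $D(j_t)\setminus D(j_{t+1})$ contains more than $\Delta$ members of $H_{j_t}$. These differences are disjoint. Applying (3) to the last buyer of a given tier discarded in this way shows that the tier has at most $3L$ such buyers. So $O(L^2)$ buyers are discarded.

Let $j=j_t$ be a remaining buyer. We claim that $j_{t+1}$ is unreachable when $j$ reports $r_j^*$. Otherwise $j_{t+1}$ is reachable when $j$ reports some single $x\in r_j^*$. By Lemma 3, that report disconnects only members of $D(j_t)\setminus D(j_{t+1})$. Then
$$\rho_j(\{x\})\ge\rho_j(r_j)-\Delta\ge Q,$$
contradicting $x\in r_j^*$. So the report $r_j^*$ disconnects $j_{t+1}$, and with her all later members of the chain.

Lemma 9 therefore applies to the remaining buyers within each stage, with the reports $r_j^*$. None of these buyers is suspended. So a narrow stage with $N$ candidates contains $O(y+N/L^3)$ of them. A wide stage contains at most $Y$, as their depths are distinct. By Lemma 4(d), the chain has
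$$O\!\left(L^2+\frac{Lm}{Y}\,y+\frac{Lm}{L^3}+\frac{Lm}{Z}\,Y\right)=O(m/L^2)$$
members. ∎

We can now state the main result.

**Theorem 11.** *For single-demand buyers with valuations in $[0,1]$ and every $m\ge1$, there is a deterministic admissible mechanism, running in time polynomial in $n$ and $m$, whose loss on every network $G$ is at most*
$$\beta(G)+O(m^{36/37}).$$

*Proof.* For $L\ge4$, use MUDAS. It is admissible by Lemmas 7 and 8. Its loss is at most $\max\{n-m,0\}$ by NW, and at most $|U(G)|+O(m/L)$ by Lemma 10. The allocation takes polynomially many shortest-path, reachability and score computations. Each payment takes at most $L$ further runs.

For $L<4$, give the items free of charge to the first $m$ buyers in order of distance from $s$, breaking ties by name. No buyer can affect her own position, so this is admissible. Its loss is at most $m\le4m^{36/37}$. ∎

The term $\beta(G)$ is unavoidable on every network. The proof applies the forcing argument of [2, Theorem 9] to an arbitrary graph.

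**Theorem 12.** *Every deterministic admissible mechanism has loss at least $\beta(G)$ on every network $G$.*

*Proof.* Assume $n>m$. Give valuation $\varepsilon>0$ to the bottlenecks and valuation $1$ to everyone else. A bottleneck who is mute and bids $0$ gets an item by NW, and pays nothing by IR. So by IC her truthful utility is positive. As there are no rewards, she wins.

Hence $\mathsf{SW}\le m-|U(G)|+\varepsilon m$, while $\mathsf{SW}_{\mathrm{opt}}\ge\min\{m,\,n-|U(G)|\}$. The difference is at least $\beta(G)-\varepsilon m$. Let $\varepsilon\to0$. ∎

**Remark.** Theorem 12 also covers an admissible mechanism designed with one particular $G$ in mind. Such a mechanism can improve on the worst-case loss of MUDAS on $G$ by only $O(m^{36/37})$. This is an asymptotic statement. Our parameters are not optimised, and the bound is informative only for extremely large $m$.

## 4 Multi-unit diffusion auction with waste or rewards

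The term $\beta(G)$ disappears if the seller may keep some items.

**Corollary 13.** *For single-demand buyers with valuations in $[0,1]$, there is a deterministic, IC, IR and rewardless mechanism whose loss is $O(m^{36/37})$ on every network.*

*Proof.* Give the seller $m+1$ fictitious neighbours with valuation $0$ and no neighbours. The new network has the same optimum and has $\beta=0$. Run the mechanism of Theorem 11, and leave unsold the items won by fictitious buyers. ∎

A polynomial error term remains even when both waste and rewards are allowed. The proof cuts a random tree along a marked branch, a classical device in the study of random trees (see, e.g., [1]).

**Theorem 14.** *There is a constant $c_0>0$ such that, for all sufficiently large $m$, every deterministic IC, IR and ND mechanism has loss at least $c_0m^{3/4}$ on some tree $G$ with $\beta(G)=0$.*

*Proof.* Let $\Lambda$ be the supremum of the loss over trees in which the seller has more than $m$ neighbours. It suffices to show $\Lambda=\Omega(m^{3/4})$. Put
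$$K=\lfloor (m-1)/2\rfloor,\qquad P=\lceil K^{1/4}\rceil,\qquad \gamma=1/(4P).$$
Since $\gamma K/8=\Omega(m^{3/4})$, we may assume $\Lambda\le\gamma K/8$.

*The random network.* Give the seller $m+1$ neighbours with valuation $0$ and no neighbours. Make all the following choices independently.

- For $t=1,\dots,P$, draw a uniform ordered full binary tree $B_t$ with $K$ internal nodes, and a uniform leaf $z_t$ of it.
- Attach $B_1$ to the seller and $B_{t+1}$ to $z_t$. Attach $m$ buyers with valuation $1$ to $z_P$.
- By a fair coin, give each node of $B_t$ the *lower* value $(2t-1)\gamma$ or the *upper* value $2t\gamma$.
- Replace each node of each $B_t$ by a path of $M$ buyers, where $M$ is large. The buyer at a uniform position, the *holder*, has the node's value. The others have valuation $0$. If nothing is attached below the node, end its path at the holder.

Name each buyer on these paths by $t$, the address of her node in $B_t$, and her position on the path.

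For a node $x$ on the branch from the root of $B_t$ to $z_t$, let $\theta^x$ be the profile in which the holder of $x$ is mute and bids the lower value. Call $x$ *strong* if its holder has the upper value and wins in $\theta^x$.

*1. Many nodes are strong.* There are $\binom{2k}{k}$ ordered full binary trees with $k$ internal nodes and one marked leaf. Cutting $(B_t,z_t)$ at $x$ gives two such marked trees, with $k$ and $K-k$ internal nodes, and this is a bijection. So the branch has a node $x$ whose top part has $k$ internal nodes with probability
$$w_k=\binom{2k}{k}\binom{2K-2k}{K-k}\Big/\binom{2K}{K}.$$
Given this event, the top part with its leaf $x$ is uniform. We have $w_k=w_{K-k}$ and $\sum_k w_k=4^K/\binom{2K}{K}\ge\sqrt K$. Hence $\sum_{k\ge K/2}w_k\ge\sqrt K/2$.

Fix $k$ with $K/2\le k\le K$. Consider the network built in the same way from $B_1,\dots,B_{t-1}$ and a uniform $t$-th tree with $k$ internal nodes, with nothing attached below it. The $t$-th tree has $2k+1\le m$ holders. Each values an item at least $\gamma$ more than any buyer who is not one of them. So each of them who loses adds at least $\gamma$ to the loss, and at most $\Lambda/\gamma\le(k+1)/4$ of them lose.

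The holder of a uniform leaf therefore loses with probability at most $1/4$. Given that she has the lower value, she loses with probability at most $1/2$. This conditional distribution is that of $\theta^x$, which does not depend on the coin of $x$. So the expected number of strong nodes, over all $t$, is at least $P\sqrt K/8$.

*2. Strong holders almost always win.* In $\theta^x$, a strong holder pays at most the lower value, by IR. So by IC her truthful utility is at least $\gamma$. If she loses, she is paid at least $\gamma$. By IC again, she then has utility at least $\gamma$ in the profile where her valuation is replaced by $0$.

The latter profile does not depend on which of the $M$ positions she occupies. In it, all utilities are non-negative by IR and sum to at most $m$ by ND. So at most $m/\gamma$ positions have utility at least $\gamma$. Thus each node on the branches is strong with a losing holder with probability at most $m/(\gamma M)$. There are at most $P(K+1)$ such nodes. For large $M$, the expected number of strong holders who lose is at most $1$.

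Consequently, for some outcome, at least $P\sqrt K/8-1$ winners have valuation at most $1/2$, while $\mathsf{SW}_{\mathrm{opt}}=m$. Hence $\Lambda\ge (P\sqrt K/8-1)/2=\Omega(m^{3/4})$. ∎

Corollary 13 and Theorem 14 also bear on the question of Kawasaki et al. [4]. The best worst-case loss per item of a deterministic IC, IR and ND mechanism lies between $\Omega(m^{-1/4})$ and $O(m^{-1/37})$, and the upper bound needs no rewards.

## 5 Conclusion and future work

For single-demand buyers with valuations in $[0,1]$, the least worst-case loss of a deterministic admissible mechanism on a network $G$ is $\beta(G)+O(m^{36/37})$. One mechanism attains this on all networks at once. Up to this error term, the only obstacle to efficiency is a buyer who can shrink the market to at most $m$ participants.

Three questions remain open.

1. The best exponent of the error term lies between $3/4$ and $36/37$. We do not know its value, nor a mechanism with comparable guarantees for moderate $m$.
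2. Our comparison takes the worst valuations on each network. Can one admissible mechanism come within $o(m)$ of every other at each valuation profile?
3. Our proof of IC uses one-dimensional valuations. Does a similar formula hold for multi-demand buyers whose demands are small compared with $m$?

## Appendix A. The score

*Proof of Lemma 5(a).* We use induction on the dominator tree. Suppose it has $N$ active nodes. Split them into non-empty parts: one for each child subtree that contains an active node, and one for the root if it is active. Let the parts have sizes $N_1,\dots,N_q$.

For an active node in part $i$, the first factor of $\Phi$ is $1+(N-N_i)^2/N_i^2$. For the root there is no other factor. For any other node, the remaining factors give her score within her child subtree. By induction, the sum of $1/\Phi$ is at most
$$\sum_{i=1}^q\frac{N_i^2}{N_i^2+(N-N_i)^2}\le\sum_{i=1}^q\frac{N_i^2}{N_1^2+\dots+N_q^2}\le1.\qquad∎$$

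*Proof of Lemma 5(b).* Using $(1+x)^{1/5}\le1+x/5$, we have
$$\int_0^\infty\!\bigl((1+z^{-2})^{1/5}-1\bigr)\,dz\le\int_0^1\!\Bigl(z^{-2/5}\bigl(1+\tfrac{z^2}{5}\bigr)-1\Bigr)dz+\int_1^\infty\!\frac{dz}{5z^2}=\frac23+\frac1{13}+\frac15<\frac{19}{20}.\tag{4}$$

We prove by induction on $h$ that, for every $p\in J$,
$$\sum_{q\in J,\ q\le p}\Phi(b_0,\dots,b_{q-1},c_q)^{1/5}\le20\,(b_0+\dots+b_{p-1}+c_p+1).\tag{5}$$
This implies the lemma, since $c_p+1\le b_p$.

If $0\in J$, its term is $(1+c_0^2)^{1/5}\le1+c_0\le b_0$. This proves (5) for $p=0$, and hence the base case.

For $q\in J$ with $q\ge1$, put
$$\varphi_q=\Phi(b_1,\dots,b_{q-1},c_q)^{1/5},\qquad S_q=b_1+\dots+b_{q-1}+c_q+1,\qquad F_q=\frac1{20}\sum_{q'\in J,\ 1\le q'\le q}\varphi_{q'}.$$
The induction hypothesis for $b_1,\dots,b_h$ gives $F_q\le S_q$.

Let $g(z)=(1+b_0^2/z^2)^{1/5}$, a non-increasing function. The term of $q$ in (5) is
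$$\varphi_q\,g(S_q)\le20\int_{F_q-\varphi_q/20}^{F_q}g(z)\,dz.$$
These intervals are consecutive and start at $0$. By (4), the terms with $1\le q\le p$ therefore sum to at most
$$20\int_0^{S_p}g(z)\,dz\le20S_p+19b_0.$$
The term with $q=0$, if present, adds at most $b_0$. This gives (5). ∎
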